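# Exponentially many iterations and PLS-completeness for the low order-value optimization problem with linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least trimmed squares regression is the low order-value optimization problem whose functions are squared residuals of a linear model. On well-conditioned instances, the regularized method of Álvarez, Birgin, and Martínez with exact Hessians coincides with the classical concentration step. We show that the exponent in its $O(\epsilon^{-2})$ complexity bound cannot be improved on this class. For every fixed $\delta\in(0,2)$, $O(\log(1/\epsilon))$ observations suffice to force $\Omega(\epsilon^{-2+\delta})$ iterations from the least squares solution. With $n$ parameters and $m$ observations, and $m/n$ above an absolute constant, the worst-case number of iterations lies between $(cm/n)^n$ and $(Cm/n)^{n+1}$. In particular, it can be exponential in $m$. We also prove that computing a weakly critical point is PLS-complete. Hence no algorithm is polynomial in the input length and $\log(1/\epsilon)$, even on well-conditioned instances, unless every problem in PLS is solvable in polynomial time.

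**Keywords:** Low order-value optimization, least trimmed squares, concentration steps, lower bounds, PLS-completeness.

**Mathematics Subject Classification:** 90C30, 90C60, 68Q17, 68Q25, 62J05.

## 1 Introduction

The low order-value optimization (LOVO) problem [2] consists of minimizing the sum of the $q$ smallest values among $f_1(x),\dots,f_m(x)$. When the $f_i$ are squared residuals of a linear model, it is the least trimmed squares (LTS) problem of robust statistics, and $m-q$ is the number of discarded observations.

In [1], Álvarez, Birgin, and Martínez introduced regularized methods that find approximate critical points of the LOVO problem in $O(\epsilon^{-2})$ iterations. A derivative-free method was later analyzed in [18]. The experiments with linear models in [1, Secs. 5.1 and 5.2] use exact Hessians, start from the least squares solution, and reach $\epsilon=10^{-8}$ in at most five iterations. An unregularized iteration of that method refits the model to the $q$ observations with the smallest residuals. This is the concentration step of the FAST-LTS algorithm [16]. Since each smooth piece is minimized exactly in one step, one may hope for a much better bound in this setting, for example one that is polynomial in $m$ and $\log(1/\epsilon)$.

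The lower bounds we know of do not exclude this. The examples that show the sharpness of the exponent $2$ in smooth and constrained optimization [5, 6, 11] use nonconvex smooth functions, and their dimension or number of pieces grows at least like a power of $1/\epsilon$. The hardness results for LOVO and LTS in [4, 13, 15] concern global minimization.

We prove two results. Both hold for instances in which every subset of $q$ observations has a Hessian with condition number at most $3$.

1. For all positive integers $n$ and $b$, there is an instance with $n$ parameters and $O(bn)$ observations on which the concentration step, started at the least squares solution, needs $4b^n$ iterations (Theorem 3.1). With the initial optimality gap at most $1$, this gives $80^{-n}\epsilon^{-2}$ iterations with $O(n\epsilon^{-2/n})$ observations, and $\Omega(\epsilon^{-2+\delta})$ iterations with $O(\log(1/\epsilon))$ observations, for small $\epsilon$ and fixed $\delta$.

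2. Computing a weakly critical point of an LTS problem, exactly or with a precision given in binary, is complete for the class PLS of polynomial local search problems [14] (Theorem 4.1). This result applies to all algorithms.

To our knowledge, these are the first superpolynomial lower bound for concentration steps and the first hardness result for their fixed points.

The closest analogues of the first result are the lower bounds for the iterative closest point method [3] and for $k$-means [20]. Like those constructions, ours has layers that repeatedly restart one another. Our instances simulate symmetric threshold networks, for which exponential transients [10] and PLS-completeness [17] are classical. However, the networks obtained here have a Gram matrix as weight matrix, including its diagonal. Adding a diagonal to a network can create new stable states, so those theorems do not transfer directly. Our reduction borrows the idea of locking a verified computation from [19], and its recursion on the bits of the objective is related to the self-reductions in [12]. For comparison, finding approximate KKT points of smooth functions on a box lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ [8].

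Section 2 states the problem, gives upper bounds, and constructs the regression instances used throughout. Section 3 proves the iteration lower bounds, and Section 4 proves PLS-completeness. Conclusions are given in Section 5.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $s_+=\max\{s,0\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 Problem definition and preliminaries

Let observations $(a_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, and $q\in\{1,\dots,m\}$ be given, and let $o=m-q$. For $\mathcal C\subseteq\{1,\dots,m\}$, define $F_{\mathcal C}(x)=\frac12\sum_{i\in\mathcal C}(a_i^Tx-y_i)^2$. We consider the problem

$$\text{Minimize } S_q(x):=\min_{|\mathcal C|=q}F_{\mathcal C}(x)\ \text{ subject to } x\in\mathbb R^n. \tag{1}$$

A set $\mathcal C$ with $|\mathcal C|=q$ is *active* at $x$ if $F_{\mathcal C}(x)=S_q(x)$. Following [1, 2], $x$ is *$\epsilon$-weakly critical* if $\|\nabla F_{\mathcal C}(x)\|\le\epsilon$ for some active $\mathcal C$, and *$\epsilon$-strongly critical* if this holds for all active $\mathcal C$. Our lower bounds concern the weak notion, so they apply to both.

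**Assumption A1.** *For every $\mathcal C$ with $|\mathcal C|=q$, we have $\frac12I\preceq\nabla^2F_{\mathcal C}\preceq\frac32I$.*

**Algorithm 2.1:** Let $x^0\in\mathbb R^n$ be given and set $k\leftarrow0$.

**Step 1.** Choose $\mathcal C_k$ active at $x^k$ with $\nabla F_{\mathcal C_k}(x^k)\ne0$. If there is none, stop.

**Step 2.** Let $x^{k+1}$ be the minimizer of $F_{\mathcal C_k}$, set $k\leftarrow k+1$, and go to Step 1.

**Remark.** Under Assumption A1, Step 2 gives $S_q(x^{k+1})\le S_q(x^k)-\frac14\|x^{k+1}-x^k\|^2$. Thus [1, Alg. 3.1], with exact Hessians and descent parameter $\alpha\le\frac14$, always accepts its first trial point and is a particular case of Algorithm 2.1. The same inequality holds for the *gradient variant* $x^{k+1}=x^k-\nabla F_{\mathcal C_k}(x^k)$. That variant therefore covers [1, Alg. 4.1] with $\Omega=\mathbb R^n$, $\sigma_{\min}=1$, and $\alpha\le\frac14$.

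We write $\Delta=S_q(x^0)-\min S_q$. The following upper bounds serve as benchmarks. The first is the bound of [1] in this setting, and the second is a standard arrangement count (compare [15]).

**Theorem 2.1.** *Suppose that Assumption A1 holds. Then Algorithm 2.1 performs at most $3\Delta/\epsilon^2$ iterations with $\|\nabla F_{\mathcal C_k}(x^k)\|>\epsilon$, and at most $2(4em/(n+1))^{n+1}$ iterations in total.*

*Proof.* Iteration $k$ decreases $S_q$ by at least $\frac13\|\nabla F_{\mathcal C_k}(x^k)\|^2>0$. This gives the first bound.

Let $\tau_k$ be the $q$th smallest absolute residual at $x^k$. The sets active at $x^k$ are determined by the face containing $(x^k,\tau_k)$ in the arrangement of the $2m$ hyperplanes $\tau=\pm(a_i^Tx-y_i)$. If iterates $k<l$ give the same face, then

$$S_q(x^l)=F_{\mathcal C_k}(x^l)\ge F_{\mathcal C_k}(x^{k+1})\ge S_q(x^{k+1}),$$

which forces $l=k+1$. So each face occurs at most twice. The number of faces is at most $\sum_{i\le n+1}2^i\binom{2m}{i}\le(4em/(n+1))^{n+1}$. □

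Both lower bounds are built from *hinge functions*, that is, functions of the form

$$E(x)=\tfrac12\|x-g_0\|^2-\sum_{j=1}^N(\ell_j(x))_++\text{constant},\qquad \ell_j(x)=g_j^Tx+\ell_j(0). \tag{2}$$

For $J\subseteq\{1,\dots,N\}$, let $E_J$ be obtained by replacing the sum in (2) with $\sum_{j\in J}\ell_j(x)$. Then

$$E=\min_JE_J,\qquad \nabla E_J(x)=x-x_J,\qquad x_J:=g_0+\sum_{j\in J}g_j.$$

We say that $J$ is *compatible* with $x$ if $\ell_j(x)\ge0$ for $j\in J$ and $\ell_j(x)\le0$ for $j\notin J$.

To represent the quadratic term, we need observations that cannot be trimmed away. We call $h_1,\dots,h_Z\in\mathbb R^n$ an *$o$-robust frame* if $\sum_rh_rh_r^T=I$ and every sum of at most $o$ of the matrices $h_rh_r^T$ is $\preceq\frac12I$. An explicit example consists of $k^2$ copies of each coordinate vector divided by $k$, where $k^2\ge2o$. Smaller frames are obtained from random matrices, as in [9].

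**Lemma 2.1.** *There is an absolute integer constant $C_1$ such that an $o$-robust frame of $Z$ vectors in $\mathbb R^n$ exists whenever $o\ge n$ and $Z\ge C_1o$.*

*Proof.* Consider a $k\times n$ standard Gaussian matrix with $k\ge n$. By [7, Thm. II.13], each of the events $s_{\max}>\sqrt k+\sqrt n+t$ and $s_{\min}<\sqrt k-\sqrt n-t$ for its extreme singular values has probability at most $e^{-t^2/2}$.

Take $t^2=2o\ln(eZ/o)+2$. By a union bound, some $Z\times n$ matrix $A$ has $s_{\min}(A)\ge\sqrt Z-\sqrt o-t$, while all its $o\times n$ submatrices have norm at most $2\sqrt o+t$. If $Z/o$ is large enough, the second quantity is at most half the first. The rows of $A(A^TA)^{-1/2}$ are then the required frame. □

Let $E$ be a hinge function with $N\ge1$. Let $o\ge N$, an $o$-robust frame, and $\eta\in(0,\frac12]$ be given. Put $\bar x=g_0+\dots+g_N$, and let $G\ge1$ bound $\|g_j\|$ and $|\ell_j(\bar x)|$ for $j=1,\dots,N$. Define

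$$\mathcal B=\{x:\|x-\bar x\|\le6NG\},\qquad \Lambda=7NG^2,\qquad Y=2N\Lambda/\eta.$$

We associate with $E$ the instance of (1) with $m=Z+N+o$, $q=Z+N$, and residuals

$$h_r^T(x-\bar x)\quad(r=1,\dots,Z),\qquad Y+\frac{\ell_j(x)}Y\quad(j=1,\dots,N),\qquad Y\quad(o\text{ copies}). \tag{3}$$

**Lemma 2.2.** *The instance (3) satisfies Assumption A1 and has the following properties.*

*(a) The ball $\mathcal B$ contains all $1$-weakly critical points and all points within distance $1$ of some $x_J$.*

*(b) If $\mathcal C$ is active at $x\in\mathcal B$, there is $J$ compatible with $x$ such that*

$$\|\nabla F_{\mathcal C}(x)-(x-x_J)\|\le\eta\quad\text{and}\quad\|\operatorname{argmin}F_{\mathcal C}-x_J\|\le\eta.$$

*(c) On $\mathcal B$, the function $S_q-E$ is within $\eta$ of a constant.*

*(d) The least squares solution for all $m$ observations is within distance $\eta$ of $g_0$.*

*Proof.* For any $\mathcal C$ of size $q$, the first group in (3) contributes between $\frac12I$ and $I$ to the Hessian. The second contributes at most $(NG^2/Y^2)I\preceq\frac12I$. Hence Assumption A1 holds. Moreover, $\|\nabla F_{\mathcal C}(\bar x)\|\le2NG$. By strong convexity, $\|\nabla F_{\mathcal C}(x)\|\le1$ implies $\|x-\bar x\|\le2(1+2NG)\le6NG$. Since $\|x_J-\bar x\|\le NG$, (a) follows.

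On $\mathcal B$ we have $|\ell_j|\le\Lambda$. The residuals in the first group have absolute value less than $Y$, and those in the second group are positive. Thus at most $o$ absolute residuals exceed $Y$, and at least $o$ equal $Y$. An active set therefore discards every residual above $Y$ and keeps every residual below $Y$. In particular, the set $J$ of observations it discards from the second group is compatible with $x$. As an identity of functions,

$$F_{\mathcal C}=\tfrac12\|\cdot-\bar x\|^2+\sum_{j\notin J}\Big(\ell_j+\frac{\ell_j^2}{2Y^2}\Big)+\frac{NY^2}2=E_J+\sum_{j\notin J}\frac{\ell_j^2}{2Y^2}+\text{constant},$$

where the constant does not depend on $J$. On $\mathcal B$, the last sum and the norm of its gradient are at most $N\Lambda^2/Y^2\le\eta$. This proves (c) and the first inequality in (b). The second follows from $\|\nabla F_{\mathcal C}(x_J)\|\le\eta$ and $\nabla^2F_{\mathcal C}\succeq I$. The same computation with $J=\emptyset$ gives (d). □

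## 3 Lower bounds on the number of iterations

In this section, we construct a hinge function on which the iteration behaves as a system of $n$ nested counters. Each counter repeatedly resets the preceding one and waits for it to run through its whole range.

Let $n,b\ge1$ be integers, $K=4b$, and $R=10K$. For $k=1,\dots,K$, define

$$e_k(v)=\begin{cases}-(v+\frac12)/R,&k\equiv1\pmod4,\\ \frac12+3v/R,&k\equiv2\pmod4,\\ (v-K-\frac12)/R,&k\equiv3\pmod4,\\ \frac12-3v/R,&k\equiv0\pmod4.\end{cases}$$

For $u\in\mathbb R^n$, let $\ell_{1,k}(u)=u_1-k+\frac12$ and $\ell_{i,k}(u)=u_i-k+e_k(u_{i-1})$ for $i\ge2$. With $\beta_n=1$ and $\beta_i=-1$ for $i<n$, define

$$E=\sum_{i=1}^nR^{i-1}\Big[\tfrac12u_i^2-\beta_iu_i-\sum_{k=1}^K(\ell_{i,k}(u))_+\Big]. \tag{4}$$

In the variables $x_i=R^{(i-1)/2}u_i$, this is a hinge function with $N=4bn$ hinges, indexed by the pairs $(i,k)$. Differentiation shows that $x_J$ corresponds to

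$$u_i=\beta_i+|\{k:(i,k)\in J\}|+\sum_{k:\,(i+1,k)\in J}Re_k',\qquad i=1,\dots,n, \tag{5}$$

where the numbers $Re_1',Re_2',\dots$ repeat the pattern $-1,3,1,-3$.

A *state* is a vector $c\in\{0,\dots,K\}^n$. Let $x(c)=x_J$ for $J=\{(i,k):k\le c_i\}$, so that $x(0)=g_0$. By (5), $x(c)$ corresponds to $u_i=c_i+d_i$, where $d_n=1$ and, for $i<n$,

$$d_i=-1,\,-2,\,1,\,2\quad\text{when}\quad c_{i+1}\equiv0,\,1,\,2,\,3\pmod4,\ \text{respectively}.$$

The integer vector $u$ determines $c_n,c_{n-1},\dots,c_1$ successively. Hence

$$\|x(c)-x(c')\|\ge1\quad\text{whenever } c\ne c'. \tag{6}$$

**Lemma 3.1.** *For every state $c$, no $\ell_{i,k}$ vanishes at $x(c)$. The unique compatible set is $\{(i,k):k\le c_i^+\}$ for a state $c^+$ with the following properties.*

*(a) If $d_i<0$, then $c_i^+\le\max\{c_i-1,0\}$.*

*(b) If $d_i=1$, then $c_i^+=\min\{c_i+1,K\}$, except that $c_i^+=c_i$ when $i\ge2$ and either*

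$$c_i\equiv0\ (\mathrm{mod}\ 4)\ \text{ and }\ c_{i-1}\ne0,\qquad\text{or}\qquad c_i\equiv2\ (\mathrm{mod}\ 4)\ \text{ and }\ c_{i-1}\ne K. \tag{7}$$

*Proof.* Each $u_i$ is an integer in $[-2,K+2]$. For such an integer $v$, we have $0<e_k(v)<1$ when $k$ is even, and $0<|e_k(v)|<1$ when $k$ is odd. Thus $\ell_{i,k}>0$ for $k<u_i$ and $\ell_{i,k}<0$ for $k>u_i$. For $k=u_i$ the value is nonzero, and it can be negative only if $i\ge2$ and $k$ is odd. This proves the first assertions and (a).

For (b), it remains to examine $i\ge2$ and odd $k=c_i+1\le K$. If $c_i\equiv0$, then $u_{i-1}=c_{i-1}-1$, so $e_k(u_{i-1})>0$ exactly when $c_{i-1}=0$. If $c_i\equiv2$, then $u_{i-1}=c_{i-1}+1$, so $e_k(u_{i-1})>0$ exactly when $c_{i-1}=K$. □

**Lemma 3.2.** *Let $c(0)=0$ and $c(t+1)=c(t)^+$. Then $c(t+1)\ne c(t)$ for all $t<4b^n$.*

*Proof.* We first show, by induction on $i$, that a state with $d_i=1$ and $c_i<K$ is not fixed. If (7) does not apply, then $c_i$ increases. In the first case of (7), $d_{i-1}=-1$ and $c_{i-1}$ decreases. In the second case, $d_{i-1}=1$ and $c_{i-1}<K$, so the induction hypothesis applies. Since $d_n=1$, no state with $c_n<K$ is fixed.

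Next we prove the following claim, also by induction on $i$: if $t<t'$, $c_i(t)=0$, $c_i(t')=K$, and $d_i=1$ at times $t,\dots,t'-1$, then $t'-t\ge4b^i$.

On such an interval, $c_i$ is nondecreasing and increases by at most one per step. This settles $i=1$. Let $i\ge2$ and $0\le j<b$. Let $t_0$ and $t_1$ be the last times in the interval at which $c_i=4j$ and $c_i=4j+2$, respectively. By Lemma 3.1(b),

$$c_{i-1}(t_0)=0,\qquad c_i(t_0+1)=4j+1,\qquad c_i(t_0+2)=4j+2,\qquad c_{i-1}(t_1)=K.$$

Since $d_{i-1}<0$ at times $t_0$ and $t_0+1$, Lemma 3.1(a) gives $c_{i-1}(t_0+2)=0$. From time $t_0+2$ to time $t_1$ we have $d_{i-1}=1$. Hence $t_1-(t_0+2)\ge4b^{i-1}$. These $b$ intervals are disjoint, which proves the claim.

For $i=n$, the claim shows that $c_n(t)<K$ for $t<4b^n$, and the result follows. □

To obtain a bound in terms of $\epsilon$, we also need the total possible decrease to be small.

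**Lemma 3.3.** *The function (4) satisfies $E(x(0))-\min E\le0.9R^n$.*

*Proof.* At $x(0)$ we have $u=\beta$, so $E(x(0))\le0$. The minimum of $E$ is attained at some $x_J$. There, (5) gives $|u_i|\le2K+1$, and consequently $e_k(u_{i-1})\le2$. Since $\sum_{k\ge1}(s-k)_+\le s^2/2$ for every real $s$, each bracket in (4) is at least

$$\tfrac12u_i^2-|u_i|-\tfrac12(u_i+2)^2\ge-3|u_i|-2\ge-8K.$$

Finally, $8K\sum_iR^{i-1}\le9KR^{n-1}=0.9R^n$, because $R\ge40$. □

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $n,b\ge1$, $o\ge4bn$, and $m\ge C_0o$ be integers, and let $\epsilon>0$. There is an instance of (1) with $q=m-o$ that satisfies Assumption A1 and such that, when $x^0$ is the least squares solution,*

$$\Delta\le4(40b)^n\epsilon^2$$

*and none of the iterates $x^0,\dots,x^{4b^n-1}$ of Algorithm 2.1 is $\epsilon$-weakly critical. This holds for all choices at Step 1, and also for the gradient variant.*

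*Proof.* Multiplying all $y_i$ by a positive number multiplies the iterates and gradients by that number and $\Delta$ by its square. So we may assume $\epsilon=\frac12$.

Take $C_0=C_1+2$. Lemma 2.1 provides an $o$-robust frame with $Z=m-N-o$ vectors. Apply Lemma 2.2 to (4), with $\eta<\frac14$ so small that no $\ell_{i,k}$ vanishes within distance $2\eta$ of any of the finitely many points $x(c)$.

We claim that $\|x^t-x(c(t))\|\le\eta$ for $t\le4b^n$. For $t=0$, this is Lemma 2.2(d). Suppose that it holds for some $t<4b^n$. Then $x^t\in\mathcal B$, and the only set $J$ compatible with $x^t$ has $x_J=x(c(t+1))$. By Lemma 2.2(b), Lemma 3.2, and (6), every active $\mathcal C$ satisfies

$$\|\nabla F_{\mathcal C}(x^t)\|\ge\|x(c(t))-x(c(t+1))\|-2\eta>\tfrac12.$$

Thus $x^t$ is not $\frac12$-weakly critical and the algorithm continues. For either variant, Lemma 2.2(b) gives $\|x^{t+1}-x(c(t+1))\|\le\eta$, proving the claim.

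A global minimizer of $S_q$ is weakly critical and so belongs to $\mathcal B$. By Lemma 2.2(c), $\Delta\le E(x^0)-\min E+2\eta$. By Lemma 3.3 and the continuity of $E$, this is at most $R^n=(40b)^n$ if $\eta$ is small enough. □

**Corollary 3.1.** *In each case below, there are instances satisfying Assumption A1 on which Algorithm 2.1, started at the least squares solution, has the stated behavior.*

*(a) For $m\ge4C_0n$ and a suitable $q$, it performs at least $(m/(8C_0n))^n$ iterations. For $m\ge8C_0$ and suitable $n$ and $q$, it performs at least $2^{\lfloor m/(8C_0)\rfloor}$ iterations.*

*(b) For every $n$ and $0<\epsilon\le\frac1240^{-n/2}$, it needs at least $80^{-n}\epsilon^{-2}$ iterations to reach an $\epsilon$-weakly critical point, with $\Delta\le1$ and $m=O(n\epsilon^{-2/n})$.*

*(c) For fixed $\delta\in(0,2)$ and all small $\epsilon>0$, it needs $\Omega(\epsilon^{-2+\delta})$ iterations to reach such a point, with $\Delta\le1$ and $m=O(\log(1/\epsilon))$. Here the constants depend on $\delta$.*

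*Proof.* We apply Theorem 3.1 with $o=4bn$.

For (a), take $b=\lfloor m/(4C_0n)\rfloor$ in the first case, and $b=2$, $n=\lfloor m/(8C_0)\rfloor$ in the second.

For (b), take $m=C_0o$ and $b=\lfloor(2\epsilon)^{-2/n}/40\rfloor\ge(2\epsilon)^{-2/n}/80$.

For (c), fix $b$ with $b\ge(40b)^{1-\delta/2}$. Let $n$ be the largest integer with $(40b)^n\le(2\epsilon)^{-2}$, and take $m=C_0o$. Then $b^{n+1}\ge(2\epsilon)^{-2+\delta}$. □

**Remark 1.** By Theorem 2.1, the exponent $n$ in (a) is optimal to within one. The logarithmic number of observations in (c) is optimal up to a constant factor. Indeed, Algorithm 2.1 never selects the same subset twice, so it performs at most $2^m$ iterations.

**Remark 2.** The repeated residuals in (3) are not the cause of the slow convergence. Along the trajectory, all other absolute residuals differ strictly from $Y$, and the minimizers of the $F_{\mathcal C}$ depend continuously on the data. The iteration bound therefore persists under all sufficiently small perturbations of the observations.

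## 4 PLS-completeness of finding a weakly critical point

In this section, we consider arbitrary algorithms with full access to the data. We reduce from the following standard PLS-complete problem [8, 14]. Given Boolean circuits $\mathrm{Succ}$, from strings to strings of the same length, and $\mathrm{Val}$, from strings to nonnegative binary integers, find $\xi$ such that

$$\mathrm{Val}(\mathrm{Succ}(\xi))\le\mathrm{Val}(\xi). \tag{8}$$

We first show that hinge functions simulate weighted sums of minima of two polynomials. With polynomially many hinges, the error in a partial derivative is an inverse-polynomial fraction of the largest weight acting on that variable. Thus we cannot rely on an exponentially small term to move a heavily weighted variable. The reduction will instead pass information between adjacent levels of weight, verifying it at each level.

A *graded system* consists of:

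- variables $u_i$, each with a positive integer level $t(i)$;
- *switches* $\mu=1,\dots,M$, each with a level $t_\mu$ and two rational polynomials $P_\mu^0,P_\mu^1$ that involve only variables of level at most $t_\mu$;
- a weight ratio $\omega\le1$ that is a power of $\frac14$, and a rational tolerance $\tau\in(0,1)$.

An *equilibrium* is a pair $(u,s)$, with $\|u\|_\infty\le2$ and $s\in\{0,1\}^M$, such that

$$P_\mu^{s_\mu}(u)\le P_\mu^{1-s_\mu}(u)+\tau\quad\text{for all }\mu, \tag{9}$$

and such that the numbers $D_i=\sum_\mu\omega^{t_\mu-t(i)}\partial_iP_\mu^{s_\mu}(u)$ satisfy

$$D_i\le\tau\ \text{ if }u_i\ge-1,\qquad D_i\ge-\tau\ \text{ if }u_i\le1. \tag{10}$$

**Lemma 4.1.** *Consider graded systems whose degrees are bounded by a fixed constant. Let $\Sigma$ bound the encoding length, the levels, the absolute values of the coefficients, $1/\omega$, and $1/\tau$. In time polynomial in $\Sigma$, one can compute a rational hinge function $E$ and a rational $\epsilon_0\in(0,1]$ with the following property. If $J$ is compatible with $x$ and $\|x-x_J\|\le\epsilon_0$, there is an equilibrium $(u,s)$ in which $u$ consists of prescribed coordinates of $x$ multiplied by known rational factors.*

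*Proof.* In this proof, "polynomial" bounds are polynomial in $\Sigma$.

*Auxiliary variables.* Let $\Gamma\ge1$ be a polynomial bound for $2|P_\mu^1-P_\mu^0|$ and $|\partial_i(P_\mu^1-P_\mu^0)|$ on $\|u\|_\infty\le2$. Put

$$T_\mu=(P_\mu^1-P_\mu^0)/\Gamma,\qquad\kappa=4\Gamma/\tau,\qquad\tau'=\tau/(M+1).$$

For each switch, add a variable $v_\mu$ of level $t_\mu$. Write $w=(u,v)$ and define

$$\Pi(w)=\sum_\mu\omega^{t_\mu}\Big[P_\mu^0(u)+\frac{\Gamma\kappa}2\big(v_\mu-T_\mu(u)\big)^2\Big].$$

*Decomposition of $\Pi$.* We use the polarization identity

$$w_{i_1}\cdots w_{i_k}=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1w_{i_1}+\dots+\sigma_kw_{i_k})^k.$$

Up to a constant, it expresses $\Pi$ as a sum of polynomially many terms $\omega^t\gamma(a^Tw)^k$. Here $|\gamma|$ is polynomially bounded, $k$ is bounded, and $a$ is an integer vector with $\|a\|_1\le k$, supported on variables of level at most $t$.

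For a polynomially large $C$, the function $r\mapsto Cr^2-\gamma r^k$ is convex on $[-2k,2k]$. Write $\gamma r^k=Cr^2-(Cr^2-\gamma r^k)$, and apply Lagrange's identity

$$(a^Tw)^2=\|a\|^2\sum_iw_i^2-\sum_{i<l}(a_iw_l-a_lw_i)^2,$$

with indices restricted to the support of $a$. Up to a constant, we obtain

$$\Pi(w)=\tfrac12\sum_i\omega^{t(i)}\pi_iw_i^2-\sum_l\omega^{t_l}\psi_l(a_l^Tw). \tag{11}$$

The $\pi_i\ge0$ and the number of terms are polynomially bounded. Each $a_l$ has bounded $1$-norm and is supported on levels at most $t_l$. Each $\psi_l$ is convex on $I_l=[-2\|a_l\|_1,2\|a_l\|_1]$, with polynomially bounded first and second derivatives there.

*Construction of $E$.* Interpolate $\psi_l$ linearly on a uniform grid of $I_l$, and extend the first and last segments to obtain a convex function $\hat\psi_l$ on $\mathbb R$. Choose the grids, of polynomial size, so that for $\|w\|_\infty\le2$, replacing each $\psi_l'$ with any subgradient of $\hat\psi_l$ changes $\omega^{-t(i)}\partial_i\Pi(w)$ by at most $\tau'/4$. This is possible because $t_l\ge t(i)$ whenever $a_{l,i}\ne0$.

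Let $\Gamma'$ be a polynomial bound for $\Gamma+\sum_l|a_{l,i}|\operatorname{Lip}(\hat\psi_l)$, for all $i$. Let $H$ be a polynomially bounded power of $4$ with $H\ge\Gamma'+1$ and $H\ge\max_i\pi_i$. Denote by $[r]$ the projection of $r$ onto $[-1,1]$. Choose a convex piecewise linear function $\chi$, with polynomially many pieces, whose subgradients at each $r$ lie in $[-1,1]$ and within $\tau'/(2H)$ of $[r]$. Define

$$E=\sum_i\omega^{t(i)}\Big[\frac H2w_i^2-(H-\pi_i)\chi(w_i)\Big]-\sum_l\omega^{t_l}\hat\psi_l(a_l^Tw)-\sum_\mu\omega^{t_\mu}\Gamma(-v_\mu)_+. \tag{12}$$

A convex piecewise linear function of one variable is an affine function plus a nonnegative combination of hinges. Hence (12) is a rational hinge function in the variables $x_i=(H\omega^{t(i)})^{1/2}w_i$. Set $\epsilon_0=\tau'\omega^{t_{\max}}/(4H)$, where $t_{\max}$ is the largest level.

*Verification.* Let $x$ and $J$ be as in the statement. The set $J$ selects a subgradient $\chi_i$ of $\chi$ at $w_i$, and a subgradient of each $\hat\psi_l$ at $a_l^Tw$. Put $s_\mu=1$ if the hinge $(-v_\mu)_+$ in the last sum belongs to $J$, and $s_\mu=0$ otherwise. Since $\|\nabla E_J(x)\|\le\epsilon_0$,

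$$|Hw_i-(H-\pi_i)\chi_i-r_i|\le\tau'/4, \tag{13}$$

where $-\omega^{t(i)}r_i$ is the contribution of the last two sums in (12) to $\partial E_J/\partial w_i$. As $|r_i|\le\Gamma'$, we obtain $\|w\|_\infty\le2$.

Let $\Phi=\Pi+\sum_\mu\omega^{t_\mu}\Gamma s_\mu v_\mu$. By (11), $\omega^{-t(i)}\partial_i\Phi(w)$ is within $\tau'/4$ of $\pi_iw_i-r_i$. Combining this with (13) and the choice of $\chi$ gives

$$\big|\omega^{-t(i)}\partial_i\Phi(w)+(H-\pi_i)(w_i-[w_i])\big|\le\tau'.$$

Thus the numbers $\omega^{-t(i)}\partial_i\Phi(w)$ satisfy the inequalities (10), with $w$ and $\tau'$ in place of $u$ and $\tau$.

For the variable $v_\mu$, this number is $\Gamma(\kappa(v_\mu-T_\mu)+s_\mu)$. Since $|T_\mu|\le\frac12$ and $\kappa\ge4$, it exceeds $1$ if $v_\mu>1$ and is less than $-1$ if $v_\mu<-1$. Both cases are excluded, so

$$|\kappa(v_\mu-T_\mu)+s_\mu|\le\tau'/\Gamma. \tag{14}$$

In particular, $|v_\mu-T_\mu|\le2/\kappa\le\tau/\Gamma$. Compatibility gives $v_\mu\le0$ when $s_\mu=1$ and $v_\mu\ge0$ when $s_\mu=0$, and (9) follows.

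Finally, apart from its weight, switch $\mu$ contributes $\partial_iP_\mu^0-\kappa(v_\mu-T_\mu)\partial_i(P_\mu^1-P_\mu^0)$ to $\partial\Phi/\partial u_i$. By (14), this is within $\tau'$ of $\partial_iP_\mu^{s_\mu}$. Only switches with $t_\mu\ge t(i)$ contribute. Hence (10) holds with tolerance $(M+1)\tau'=\tau$. □

Next, we put (8) into a form that can be described by polynomials of bounded degree.

**Lemma 4.2.** *From an instance of (8), one can construct in polynomial time a length $L$, a list of $O(L)$ constraints defining the valid strings in $\{0,1\}^L$, a valid string $p_0$, and a map $\mathrm{Next}:\{0,1\}^L\to\{0,1\}^L$ such that:*

*(a) each constraint and each output bit of $\mathrm{Next}$ depends on a bounded number of bits;*

*(b) $\mathrm{Next}$ maps valid strings to valid strings;*

*(c) if $z$ is valid and $\mathrm{Next}(z)$ is not lexicographically larger than $z$, then a prescribed substring of $z$ solves (8).*

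*Proof.* We may assume that gates have fan-in at most two and that all outputs are gates. Number the gates of the circuit $\mathrm{Val}\circ\mathrm{Succ}$ topologically from $1$ to $g$. A string $z=(\nu,\theta,\xi,\gamma,\gamma')$, with $\theta,\gamma'\in\{0,1\}^g$, is valid if:

- $\gamma$ lists the gate values of $\mathrm{Val}$ at $\xi$, and $\nu$ is its output, most significant bit first;
- $\theta_1\ge\dots\ge\theta_g$;
- whenever $\theta_k=1$, the bit $\gamma'_k$ equals gate $k$ applied to its inputs, read from $\xi$ and $\gamma'$.

These conditions are checked gate by gate. For $p_0$, take $\xi$, $\theta$, and $\gamma'$ equal to zero, and compute $\gamma$ and $\nu$.

If $\theta_g=0$, then $\mathrm{Next}$ replaces $\theta$ with $(1,\theta_1,\dots,\theta_{g-1})$ and recomputes each $\gamma'_k$ from the current values of its inputs. If $\theta_g=1$, it overwrites $\xi,\gamma,\nu$ with the corresponding values for $\mathrm{Succ}(\xi)$, which are entries of $\gamma'$, and sets $\theta=0$. All other bits are unchanged.

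Properties (a) and (b) follow directly. In the first case, a valid string increases lexicographically. In the second, it increases unless (8) holds. □

We now define the graded system. Let $V_1,V_2,\dots$ be the multilinear polynomials that equal $0$ on strings satisfying the respective constraints and $1$ on the other strings. Extend $\mathrm{Next}$ multilinearly as well. For $j=1,\dots,L$ and $z,p\in\mathbb R^L$, with coordinates $z(k)$ and $p(k)$, put

$$Q_j(z,p)=\sum_kz(k)^2(1-z(k))^2+\sum_lV_l(z)^2+\sum_{k<j}(z(k)-p(k))^2+(z(j)-1)^2+p(j)^2.$$

On Boolean arguments, $Q_j$ is a nonnegative integer. It vanishes exactly when $z$ is valid and lexicographically larger than $p$, with the first difference at position $j$.

Let $\rho(r)=3r^2-2r^3$, applied coordinatewise. This polynomial reduces rounding errors:

$$\bar r\in\{0,1\},\ |r-\bar r|\le\tfrac12\quad\Longrightarrow\quad\rho(r)\in[0,1]\ \text{ and }\ |\rho(r)-\bar r|\le4|r-\bar r|^2. \tag{15}$$

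For $t=1,\dots,L$, the variables of level $t$ are the vectors $p_t$ and $z_{t,1},\dots,z_{t,t}$ in $\mathbb R^L$. The $p_t$ carry the current string towards level $L$. The $z_{t,j}$ carry an improvement at position $j$ back towards level $j$.

Let $\lambda$ be a power of $\frac14$, and set $\omega=\lambda^5$ and $\tau=\lambda^{10}$. Switch $(t,j)$ has level $t$ and the following polynomials.

| Range | $P^0_{t,j}$ | $P^1_{t,j}$ |
|---|---|---|
| $j=t\le L$ | $\lambda^3\lVert p_t-\rho(p_{t-1})\rVert^2$ | $Q_t(z_{t,t},p_{t-1})-\lambda^2+\lambda^3\lVert p_t-\rho(z_{t,t})\rVert^2$ |
| $j<t\le L$ | $0$ | $Q_j(z_{t,j},p_{t-1})-\lambda^2+\lambda^3\lVert z_{t-1,j}-\rho(z_{t,j})\rVert^2$ |
| $j<t=L+1$ | equal to $P^1_{t,j}$ | $\lambda^3\lVert z_{L,j}-\rho(\mathrm{Next}(p_L))\rVert^2$ |

All degrees are bounded by an absolute constant.

**Lemma 4.3.** *One can choose $1/\lambda$ polynomially bounded in $L$ so that, in every equilibrium, rounding $p_L$ gives a valid string $\bar p_L$ for which $\mathrm{Next}(\bar p_L)$ is not lexicographically larger than $\bar p_L$.*

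*Proof.* We use the maximum norm, and a bar denotes rounding to a Boolean vector. We write $O^*(\lambda^k)$ for a quantity bounded by $\lambda^k$ times a fixed polynomial in $L$ that does not depend on $\lambda$, $t$, or $j$. We take $1/\lambda$ large enough to dominate the finitely many such polynomials below. A switch is *locked* if $s_{t,j}=1$.

We will use the following consequence of (10). If $D_i=A(u_i-r)+e$, with $A>0$ and $r\in[0,1]$, then

$$|u_i-r|\le(\tau+|e|)/A. \tag{16}$$

Indeed, the first inequality in (10) applies when $u_i>r$, and the second when $u_i<r$.

*Locked switches hold valid improvements.* Suppose that $t\le L$, that $p_{t-1}$ is within $\lambda$ of $\bar p_{t-1}$, and that $(t,j)$ is locked. By (9), $Q_j(z_{t,j},p_{t-1})=O^*(\lambda^2)$. The first sum in $Q_j$ shows that $z_{t,j}$ is within $O^*(\lambda)$ of $\bar z_{t,j}$. The integer $Q_j(\bar z_{t,j},\bar p_{t-1})$ is therefore $O^*(\lambda)<1$. With (15), this gives

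$$Q_j(\bar z_{t,j},\bar p_{t-1})=0,\qquad\rho(z_{t,j})=\bar z_{t,j}+O^*(\lambda^2). \tag{17}$$

*The vectors $p_t$ are close to valid strings.* Suppose that $p_{t-1}$ is within $\lambda$ of a valid string, as is the case for $t=1$. The vector $p_t$ occurs only in switch $(t,t)$ and in switches of level $t+1$. The corresponding block of $D$ is thus

$$2\lambda^3(p_t-r)+O^*(\lambda^5),$$

where $r=\rho(z_{t,t})$ if $(t,t)$ is locked, and $r=\rho(p_{t-1})$ otherwise. By (15)–(17), $p_t$ is within $O^*(\lambda^2)\le\lambda$ of $\bar z_{t,t}$ in the first case, and of $\bar p_{t-1}$ in the second.

By induction, $p_t=\bar p_t+O^*(\lambda^2)$ with $\bar p_t$ valid for every $t$, and (17) holds for every locked switch of level at most $L$. In both cases, $\bar p_t$ agrees with $\bar p_{t-1}$ at all positions below $t$. Consequently,

$$\bar p_L(j)=\bar p_j(j)=1\quad\text{whenever }(j,j)\text{ is locked}. \tag{18}$$

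*An improvement would propagate.* Suppose that $\mathrm{Next}(\bar p_L)$ is lexicographically larger than $\bar p_L$, with the first difference at position $j$. Then $Q_j(\mathrm{Next}(\bar p_L),\bar p_L)=0$, and in particular $\bar p_L(j)=0$. We show successively that $(t,j)$ is locked for $t=L,L-1,\dots,j$. This contradicts (18).

If $t=L$, put $\zeta=\mathrm{Next}(\bar p_L)$ and $r=\rho(\mathrm{Next}(p_L))$. If $t<L$, then $(t+1,j)$ is already known to be locked, and we put $\zeta=\bar z_{t+1,j}$ and $r=\rho(z_{t+1,j})$. In both cases,

$$Q_j(\zeta,\bar p_t)=0,\qquad r\in[0,1]^L,\qquad r=\zeta+O^*(\lambda^2).$$

Assume that $(t,j)$ is not locked. The only selected polynomial that contains $z_{t,j}$ is then $P^1_{t+1,j}$, so the corresponding block of $D$ is $2\lambda^8(z_{t,j}-r)$. By (16), $z_{t,j}=\zeta+O^*(\lambda^2)$.

The strings $\bar p_{t-1}$ and $\bar p_t$ agree at positions $1,\dots,j$. For $t>j$ this was shown above. For $t=j$ they are equal, because $(j,j)$ is assumed not to be locked. Hence $Q_j(\zeta,\bar p_{t-1})=0$. Since $Q_j$ is a sum of squares, it follows that $Q_j(z_{t,j},p_{t-1})=O^*(\lambda^4)$. Therefore

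$$P^1_{t,j}-P^0_{t,j}\le-\lambda^2+O^*(\lambda^3)<-\tau,$$

contradicting (9). So $(t,j)$ is locked, and the proof is complete. □

**Theorem 4.1.** *Given rational observations, an integer $q$, and a rational $\epsilon\ge0$ written in binary, finding an $\epsilon$-weakly critical point of (1) is PLS-complete. It remains PLS-hard for instances that satisfy Assumption A1, have $\sum_iy_i^2\le1$, and have $o/m$ below any prescribed positive constant. Hardness holds both with $\epsilon=0$ and with $\epsilon>0$.*

*Proof.* For membership, take the sets $\mathcal C$ of size $q$ as solutions, with cost $\min F_{\mathcal C}$. The costs are rationals of polynomial length, so scaling and rounding turns them into integers in the same order. Let $x_{\mathcal C}$ be the minimum-norm minimizer of $F_{\mathcal C}$. The neighbor of $\mathcal C$ is the set $\mathcal C'$ active at $x_{\mathcal C}$ obtained by sorting, with ties broken by index. If $\mathcal C'$ is not cheaper than $\mathcal C$, then

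$$F_{\mathcal C'}(x_{\mathcal C})\le F_{\mathcal C}(x_{\mathcal C})\le\min F_{\mathcal C'},$$

so $x_{\mathcal C}$ is $0$-weakly critical.

For hardness, start from an instance of (8) and form the graded system of Lemma 4.3. Lemma 4.1 gives $E$ and $\epsilon_0$ in polynomial time. Construct (3) with $o=N$, the explicit rational frame of Section 2, and $\eta=\epsilon=\epsilon_0/2$.

By Lemma 2.2(a) and (b), every $\epsilon$-weakly critical point $x$ has a compatible $J$ with $\|x-x_J\|\le\epsilon_0$. By Lemmas 4.1–4.3, rescaling and rounding prescribed coordinates of $x$ gives a solution of (8). This applies in particular to $0$-weakly critical points.

Enlarging the frame makes $o/m$ as small as prescribed. Multiplying all $y_i$ and $\epsilon$ by a suitable positive rational gives $\sum_iy_i^2\le1$. □

**Remark.** On the restricted instances of Theorem 4.1, Algorithm 2.1 started at zero finds an $\epsilon$-weakly critical point in $O(\epsilon^{-2})$ iterations of polynomial cost. The precision in the reduction is exponentially small, which is consistent with this bound. The theorem shows that the polynomial dependence on $1/\epsilon$ cannot be replaced with a polynomial dependence on $\log(1/\epsilon)$, unless all of PLS is solvable in polynomial time.

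## 5 Conclusions

The fast termination observed in [1] for linear models is not a worst-case property, even with well-conditioned data and a least squares initial point. Concentration steps can take exponentially many iterations, and logarithmically many observations already rule out every exponent smaller than $2$ in their complexity bound. The PLS-completeness result shows that other initial points, restarts, or entirely different methods are unlikely to give polynomial time at high precision.

Several questions remain open. For fixed $n$, the worst-case number of iterations lies between order $m^n$ and order $m^{n+1}$. We have not determined whether the loss $\delta$ in Corollary 3.1(c) is necessary with logarithmically many observations. Our regressors are specially designed, so better bounds may hold for polynomial designs such as those in [1], or after random perturbations of inverse-polynomial size.
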